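# Globally Optimal Row-and-Column Updates of Any Fixed Size for Independent Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study block updates for auxiliary function based independent vector analysis (AuxIVA). Iterative projection with adjustment (IPA) globally minimizes the AuxIVA surrogate over one row and one column of a multiplicative update. Other known rules handle at most two rows or two columns. We solve the problem for any fixed sets $R$ of rows and $S$ of columns, degenerate instances included. With $M$ sources and $\chi=|R\cap S|\,|R\cup S|$, the global minimum is found to accuracy $\varepsilon$ in time $M^{O(1+\chi)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. Under the exponential time hypothesis, this exponent is optimal up to a constant factor whenever $|R\cap S|\ge2$. Finally, we show that updates of three rows or three columns reduce exactly to the maximization of a concave function of two variables.

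## I. Introduction

Blind source separation aims to recover signals from mixtures produced by an unknown system. Independent vector analysis (IVA) separates several related mixtures at once, such as the frequency bands of an audio recording [1], [2]. It is commonly carried out by AuxIVA [3], which repeatedly decreases a non-convex surrogate of the negative log-likelihood. The same function arises in determinant maximization [4] and in the "sequentially drilled" joint congruence problem [5].

For two sources, the surrogate can be minimized in closed form [4]. With more sources, one minimizes over a block of variables at a time. Iterative projection frees one row of the update matrix (IP) [3] or two rows (IP2) [6]. Iterative source steering frees one column (ISS) [7] or two columns (ISS2) [8], and the case of three or more is left open in [8]. Scheibler's IPA [9] frees a row and a column together, through a reduction to log-quadratically penalized quadratic minimization (LQPQM). To our knowledge, these are the largest blocks solved for general covariance matrices. In each of them, the determinant has degree at most two in the free variables.

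We remove this restriction and consider the following problem, in which $T_m$ denotes row $m$ of $T$.

**Problem 1 (Block IPA).** Let $V_1,\dots,V_M\in\mathbb C^{M\times M}$ be Hermitian positive definite, and let $R,S\subseteq\{1,\dots,M\}$. Minimize
$$\ell(T)=\sum_{m=1}^M T_mV_mT_m^{\mathsf H}-\log|\det T|^2\tag{1}$$
over the matrices $T$ that agree with the identity at every entry $(i,j)$ with $i\notin R$ and $j\notin S$.

Our main result is a polynomial-time algorithm for every fixed $R$ and $S$, together with a matching lower bound on its exponent. The algorithm replaces the univariate equation of [9] by a secular system for a matrix multiplier of rank at most $|R\cap S|$.

Several ingredients come from earlier work. Elimination through multipliers and the diagonal deformation in Lemma 2 follow Grigoriev and Pasechnik [10]. Lemma 3 is the rank extractor of Gabizon and Raz [11], in the form given in [12]. The lower bound uses the standard device of grouping Boolean variables, as in [13]. Parameterized hardness of a discrete determinant problem was shown by Ohsaka [14]. Our dual for three sources is in the spirit of the relaxation of Nikolov and Singh [15], and its exactness rests on a fact about quantum measurements due to Oszmaniec *et al.* [16].

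Section II collects background, and Section III states the main theorems. They are proved in Sections IV and V. Section VI treats three rows or columns, and Section VII concludes.

## II. Background

Throughout, $M\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write
$$C=R\cap S,\qquad K=R\cup S,$$
and let $r,s,c,\kappa$ be the sizes of $R,S,C,K$. Thus $\chi=c\kappa$. We assume $\kappa\ge1$. Inputs have rational real and imaginary parts, and total bit length $L\ge M$. Constants in exponents are absolute. The symbol $f(\kappa)$ denotes a computable function of $\kappa$ that may change between occurrences.

### A. Block Updates in AuxIVA

An AuxIVA step replaces the demixing matrix $W$ by $TW$. Once $W$ is absorbed into the weighted covariance matrices, the surrogate is (1) up to a constant. IP and IP2 have $S=\emptyset$, ISS and ISS2 have $R=\emptyset$, and IPA has $R=S=\{i\}$.

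Degenerate instances need care even for IPA. Theorem 3 of [9] gives a formula for the minimizer of
$$\|y\|^2-\log\big((y+v)^{\mathsf H}U(y+v)+z\big),\qquad v\ne0.$$
The formula can fail when $v$ is orthogonal to the leading eigenspace of $U$. For $U=\operatorname{diag}(1,100)$, $v=e_1$ and $z=0$, it gives a value of about $-0.58$, whereas $y=e_2$ gives $1-\log101<-3$. Our results make no non-degeneracy assumption.

### B. Real Algebraic Geometry

We use three standard facts.

**(F1)** Quantifiers over the reals can be eliminated effectively. A semi-algebraic set has finitely many connected components, each connected by continuous, piecewise smooth paths [17].

**(F2)** Given $m$ real polynomials of degree at most $\Delta\ge2$ in $e$ variables, one can compute a finite set meeting every connected component of each of their sign conditions, together with the signs at these points. This takes $(m\Delta)^{O(e)}$ arithmetic operations and sign tests in the ring generated by the coefficients. The points are given by univariate representations of degree $\Delta^{O(e)}$. For integer coefficients, bit lengths grow by a factor $\Delta^{O(e)}$ [17, Ch. 13].

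**(F3)** A variety in $\mathbb C^e$ defined by polynomials of degree at most $\Delta$ has at most $\Delta^e$ irreducible components [18].

### C. The Exponential Time Hypothesis

In 1-in-3-SAT, one seeks an assignment that makes exactly one of the three literals of each clause true. By sparsification [19] and the linear-size reduction from 3-SAT [20], the exponential time hypothesis (ETH) implies that, for some $\gamma_0>0$, 1-in-3-SAT on $\nu$ variables has no $O(2^{\gamma_0\nu})$ algorithm.

## III. Block Iterative Projection with Adjustment

The next two theorems describe the complexity of Problem 1.

**Theorem 1 (Global Minimization).** *There is a deterministic algorithm that, given any instance of Problem 1 and $\varepsilon\in(0,1)$, returns a feasible $T$ with $\ell(T)\le\min\ell+\varepsilon$ in*
$$f(\kappa)\,M^{O(1+\chi)}\,\big(L+\log(1/\varepsilon)\big)^{O(1)}\tag{2}$$
*bit operations.*

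**Theorem 2 (Optimality of the Exponent).** *Assume ETH. There are constants $\gamma,\chi_0>0$ such that, for all fixed $R,S$ with $c\ge2$ and $\chi\ge\chi_0$, no algorithm solves Problem 1 in time $O(M^{\gamma\chi})$. This holds even for $\varepsilon=M^{-O(1)}$ and real matrices $V_m$ with $O(\log M)$-bit entries.*

For example, re-estimating $r$ filters while adjusting all other filters along those $r$ directions has exponent $\Theta(r^2)$. Adjusting along only two of them has exponent $\Theta(r)$.

Both proofs start by listing the indices of $K$ first, so that
$$T=\begin{bmatrix}P&A\\B&I\end{bmatrix},\qquad \det T=\det(P-AB).\tag{3}$$
The rows of $A$ outside $R$ and the columns of $B$ outside $S$ vanish. So does the block of $P$ indexed by $(S\setminus R)\times(R\setminus S)$. All other entries of $P,A,B$ are free.

Collect the real and imaginary parts of the free entries of $P$ in a vector $\xi$, and those of $A$ and $B$ in $z\in\mathbb R^n$. Then $\dim\xi\le2\kappa^2$ and $n\le4M^2$. The product $AB$ is supported on $R\times S$. Its real and imaginary parts are $k=2rs$ quadratic forms $Q_j(z)=z^\top H_jz$, with $H_j$ symmetric. The objective becomes
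$$F(\xi,z)=h(\xi,z)-\log p(\xi,Q(z)),\qquad h=z^\top H_0z+2z^\top g(\xi)+h_0(\xi).\tag{4}$$
Here $g$ is affine and $h_0$ is quadratic. Identifying $q\in\mathbb R^k$ with a complex matrix supported on $R\times S$, we have $p(\xi,q)=|\det(P-q)|^2$, a polynomial of degree at most $2\kappa$.

**Lemma 1.** *Let $d=2c(r+s)\le4\chi$. There is a quadratic map $\lambda:\mathbb R^d\to\mathbb R^k$ with integer coefficients whose image contains $\nabla_q\log p(\xi,q)$ whenever $p(\xi,q)>0$.*

*Proof.* Put $G=P-q$. The differential of $\log p$ in $q$ is $-2\operatorname{Re}\operatorname{tr}(\Lambda\,\mathrm dq)$, where $\Lambda=(G^{-1})_{S,R}$. The columns of $G^{-1}$ indexed by $R$ span the null space of the rows $S\setminus R$ of $G$. This space has dimension $r$ and contains $e_j$ for every $j\in R\setminus S$. Its projection on the coordinates $S$ therefore has dimension at most $c$. Hence $\Lambda=\Lambda_1\Lambda_2$ with $\Lambda_1\in\mathbb C^{s\times c}$ and $\Lambda_2\in\mathbb C^{c\times r}$. Take the real and imaginary parts of these factors as the $d$ parameters. ∎

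## IV. Global Minimization

### A. The Secular System

Let $H(\mu)=H_0-\sum_j\lambda_j(\mu)H_j$. By Lemma 1, a point with $p>0$ is stationary for $F$ if and only if, for some $\mu\in\mathbb R^d$,
$$\|H(\mu)z+g(\xi)\|^2=0,\qquad p\,\lambda(\mu)=\nabla_qp,\qquad p\,\nabla_\xi h=\nabla_\xi p.\tag{5}$$
Here $p$ and its partial derivatives are evaluated at $(\xi,Q(z))$.

We would like to eliminate $z$ using the first equation, but $H(\mu)$ may be singular. To control its kernel, replace
$$H_j\quad\text{by}\quad H_j+\eta\Delta_j,\qquad \Delta_j=\operatorname{diag}(1^j,2^j,\dots,n^j),\qquad 0\le j\le k.$$
Denote the resulting objects by $F^\eta$, $h^\eta$, $Q^\eta$ and $H^\eta(\mu)$. The polynomial $p$ is unchanged, so Lemma 1 and (5) still apply. The following lemmas are proved in the appendices.

**Lemma 2.** *For all but at most $(3n)^{d+1}$ values of $\eta$, we have $\dim\ker H^\eta(\mu)\le k$ for every $\mu$.*

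**Lemma 3.** *Let $\Gamma_\alpha=(\alpha^{ij})\in\mathbb R^{k\times n}$. For each subspace of $\mathbb R^n$ of dimension at most $k$, there is an $\alpha\in\{1,\dots,nk^2+1\}$ such that $\Gamma_\alpha$ is injective on it.*

**Lemma 4.** *There is a computable bound $E=2^{L^{O(1)}}$ with the following property. For every $\eta\in[0,1]$, the function $F^\eta$ attains its minimum. For each minimizer $y=(\xi,z)$, the map $(\eta',y')\mapsto F^{\eta'}(y')$ is finite and $E$-Lipschitz within distance $1/E$ of $(\eta,y)$.*

Fix $\eta$ and $\alpha$, and omit the superscript $\eta$. Put $\Phi(\mu)=H(\mu)^2+\Gamma_\alpha^\top\Gamma_\alpha$. With new unknowns $\rho\in\mathbb R$ and $\zeta\in\mathbb R^k$, substitute
$$z=\rho\,\operatorname{adj}\Phi(\mu)\,\big(\Gamma_\alpha^\top\zeta-H(\mu)g(\xi)\big).\tag{6}$$
The *secular system* consists of (5) and
$$\rho\det\Phi(\mu)=1,\qquad u=h,\qquad w=p,\qquad w>0,\tag{7}$$
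after this substitution. Let $Z\subseteq\mathbb R^{d+3}$ be the set of $(\mu,\rho,u,w)$ for which some $(\xi,\zeta)$ solves the system. We call the corresponding $(\xi,z)$ a *lift*.

**Proposition 1.** *Suppose that $\eta\in[0,1]$ is not one of the exceptions in Lemma 2. For some $\alpha\le nk^2+1$, the set $Z$ has a connected component all of whose lifts are global minimizers of $F^\eta$.*

*Proof.* The stationary points of $F^\eta$ form a semi-algebraic set. Along any smooth path in this set, $F^\eta$ has zero derivative. By (F1), there are finitely many stationary values. Every lift is stationary, with value $u-\log w$. This continuous function therefore takes finitely many values on $Z$, and is constant on each component.

Now take a global minimizer $(\xi,z)$ and a $\mu$ satisfying (5). By Lemmas 2 and 3, some $\Gamma_\alpha$ is injective on $\ker H(\mu)$, so $\Phi(\mu)$ is positive definite. With $\zeta=\Gamma_\alpha z$ we have $\Phi(\mu)z=\Gamma_\alpha^\top\zeta-H(\mu)g(\xi)$, which is (6) for $\rho=1/\det\Phi(\mu)$. Thus the minimizer is a lift of a point of $Z$. The component of that point has the required property. ∎

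### B. Solving the System

The system has $O(\kappa^2)$ unknowns, but its degree grows with $M$ only in $\mu$ and $\rho$. As conditions on $(\xi,\zeta,u,w)$, it consists of $O(\kappa^2)$ polynomial relations of degree at most $4\kappa+1$. Their coefficients are polynomials of degree $O(\kappa M^2)$ in $(\mu,\rho)$, which we compute by interpolation.

Treat these coefficients as indeterminates, and eliminate $(\xi,\zeta)$ by (F1). This gives a quantifier-free formula of size $f(\kappa)$. Substituting the actual coefficients describes $Z$ by $f(\kappa)$ polynomials of degree at most $f(\kappa)M^2$ in $d+3$ variables. By (F2), we obtain a point in every component of $Z$. The number of these points and their algebraic degrees are at most $f(\kappa)M^{O(1+d)}$.

To lift a sample point, apply (F2) to the system in $(\xi,\zeta)$, over the number field of that point. This takes $f(\kappa)$ operations. They increase logarithmic heights by at most a factor $f(\kappa)$, and each takes time polynomial in the degree and the logarithmic height. Approximating the lift to $\beta$ bits takes time polynomial in these quantities and $\beta$.

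Consequently, if $\eta$ has at most $\beta$ bits, we obtain a $\beta$-bit approximation of a lift from every component in time
$$f(\kappa)M^{O(1+d)}(L+\beta)^{O(1)}.\tag{8}$$

> **Algorithm 1: Block IPA**
>
> 1. Choose $(3n)^{d+1}+1$ distinct, equally spaced rationals $\eta$ in $[0,\varepsilon/(8E)]$.
> 2. For each $\eta$ and each $\alpha\le nk^2+1$, sample every component of $Z$ and lift the samples.
> 3. Round each lift to a rational point within distance $\varepsilon/(8E)$.
> 4. Discard singular matrices, evaluate $\ell$ on the rest to accuracy $\varepsilon/4$, and return the best.

### C. Proof of Theorem 1

We may assume that $\varepsilon$ is a power of two. By Lemma 2, one of the chosen values $\eta$ is not exceptional. By Proposition 1, some lift $y$ minimizes $F^\eta$. Let $\hat y$ be its rounding, and let $y^\star$ minimize $F^0$. Lemma 4, applied at $(\eta,y)$ and at $(0,y^\star)$, gives
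$$F^0(\hat y)\le F^\eta(y)+\frac\varepsilon4\le F^\eta(y^\star)+\frac\varepsilon4\le F^0(y^\star)+\frac\varepsilon2 .$$
Step 4 loses at most another $\varepsilon/2$. There are $M^{O(1+d)}$ pairs $(\eta,\alpha)$, and $\beta=L^{O(1)}+O(\log(1/\varepsilon))$ suffices in (8). Since $d\le4\chi$, the bound (2) follows. ∎

## V. Optimality of the Exponent

To prove Theorem 2, we first build an instance with a large family of minimizers indexed by unitary matrices. We then add penalties that force $\Omega(\chi)$ entries of the unitary matrix to encode a satisfying assignment.

### A. A Base Instance

For $i,j\in K$, define weights $w_{ij}\in\{1,2\}$ as follows. If $s\ge r$, let $w_{ij}=2$ exactly when $i\in C$. If $r>s$, let $w_{ij}=2$ exactly when $j\in C$. Suitable diagonal matrices $V_m\succeq I$ give the objective
$$\ell_0(T)=\sum_{i,j}w_{ij}|P_{ij}|^2+\|A\|^2+\|B\|^2+M-\kappa-\log|\det T|^2 .$$
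Write $X=A^{\mathsf H}$, $\hat U_{ij}=-w_{ij}P_{ij}$ and $\ell_\star=M+c/2$. Let $\Pi$ be the coordinate projector onto $C$.

**Lemma 5.** *For every feasible $T$, there is a unitary $U$ with*
$$\ell_0(T)\ge\ell_\star+\|B-XU\|^2+\tfrac12\|\hat U-U\|^2.\tag{9}$$
*Conversely, $T$ is feasible and $\ell_0(T)=\ell_\star$ if $\hat U=U$ is unitary, $B=XU$, and the applicable condition below holds.*

1. *For $s\ge r$: $U$ is the identity outside $S\times S$, and $X^{\mathsf H}X=\Pi/2$.*
2. *For $r>s$: $U$ is the identity outside $R\times R$, and $B^{\mathsf H}B=\Pi/2$.*

*Proof.* Let $U$ be a unitary polar factor of $G=AB-P$. Applying $\log x\le x-1$ to the singular values gives
$$\log|\det G|^2\le2\operatorname{Re}\operatorname{tr}(U^{\mathsf H}G)-2\kappa.$$
Using (3) and completing squares, we obtain
$$\ell_0\ge M+\kappa+\|B-XU\|^2+\sum_{i,j}\frac{|\hat U_{ij}-U_{ij}|^2-|U_{ij}|^2}{w_{ij}} .$$
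The rows and columns of $U$ have unit norm, so $\sum_{i,j}|U_{ij}|^2/w_{ij}=\kappa-c/2$. This proves (9).

In case 1, $AB=\Pi U/2$ and $P=-(I-\Pi/2)U$. In case 2, $AB=U\Pi/2$ and $P=-U(I-\Pi/2)$. In both cases, the entries required to vanish in (3) do so, $G=U$, and $\|A\|^2=\|B\|^2=c/2$. Hence $\ell_0=\ell_\star$. ∎

Adding $vv^\top$ to $V_m$, with $v$ real, adds $|T_mv|^2$ to the objective. We say that this *imposes* the equation $T_mv=0$. We can thus impose real linear equations within any row of $[\hat U\ \ A]$, and in particular within any column of $X$. Since $T_{mm}=1$ for $m\notin K$, we can also impose affine equations within any row of $B$.

### B. Encoding a Formula

Take $\chi_0\ge144$, so that $\kappa\ge12$ and $\max(r,s)\ge6$. Put
$$b=\lfloor\max(r,s)/3\rfloor,\qquad b'=\min(c-1,b).$$
Then $b\ge\kappa/8$ and $b'\ge c/4$, so $bb'\ge\chi/32$.

Split the $\nu$ variables of a 1-in-3-SAT formula into $bb'$ equal groups, adding dummy variables if needed. Index the groups by pairs $(i,j)$. Index the assignments of a group by $t\in\{1,\dots,N\}$, where $N=2^{\lceil\nu/(bb')\rceil}$. For each triple $m=(i,j,t)$, introduce an unknown $y_m$. Consider the equations
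$$\sum_m a_{em}y_m=1,\tag{10}$$
with one equation $e$ for each group and for each clause. For a group, $a_{em}$ is the indicator that $m$ belongs to it. For a clause, $a_{em}\in\{0,1,2,3\}$ counts the literals made true by $m$.

A *selection* is a 0/1 vector with exactly one 1 in each group, at a position $t_{ij}$. The formula is satisfiable if and only if a selection solves (10).

The matrices $X$ and $B$ have one row for each $m$, one for each $e$, and $c$ spare rows. For fixed $R$ and $S$, this gives
$$M\le 2^{32\nu/\chi}\operatorname{poly}(\nu).\tag{11}$$
Put $\delta=M^{-2}$. We shall impose equations so that the resulting objective $\ell$ has two properties.

- **Completeness.** If a selection solves (10), then $\min\ell=\ell_\star$.
- **Soundness.** If $\ell(T)\le\ell_\star+\tau^2$ for some feasible $T$, then a selection solves (10). Here $\tau=M^{-c_1}$, with $c_1$ a sufficiently large absolute constant.

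In the soundness proofs, $x\approx x'$ means $|x-x'|\le\tau M^{O(1)}$, with an exponent independent of $c_1$. By (9), all imposed equations hold in this sense, and so do $B\approx XU$, $X\approx BU^{\mathsf H}$ and $\hat U\approx U$, entrywise. Moreover, $V_m\succeq I$ and $x-\log x\ge x/2$ give $\|T\|^2\le2\ell(T)=O(M)$. We may therefore multiply these relations by entries of $T$ or $U$, or by $N$ or $1/\delta$, and add up to $M$ of them.

Set $y_m=B_{mo}/\delta$, for a column $o$ specified below. It suffices to show that (10) holds up to $\approx$, and that $y_m\approx0$ for all but one $m$ in each group. The group equations then show that $y$ is $\approx$ a selection. At this selection, the left sides of (10) are integers that are $\approx1$. They equal 1 when $c_1$ is large.

### C. The Case $s\ge r$

Let $i$ range over $b'$ elements of $C$, and let $j$ range over a set $J$ of $b$ elements of $S$. Choose $o\in S\setminus J$. For each $m=(i,j,t)$ and each $e$, impose
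$$X_{ml}=0\ \ (l\ne i),\qquad B_{mj}=\tfrac tN B_{mo},\tag{12}$$
$$X_{el}=\sum_m a_{em}X_{ml}\ \ (l\in K),\qquad B_{eo}=\delta.\tag{13}$$

*Completeness.* Set $U_{io}=1/\kappa$ and $U_{ij}=t_{ij}/(N\kappa)$. These entries form a $b'\times(b+1)$ matrix $U_0$ of norm at most one. Since $b'+b+1\le s$, we can append $(I-U_0U_0^{\mathsf H})^{1/2}$ on further columns of $S$. The rows are then orthonormal. Complete them to a unitary matrix on $S$, and extend it by the identity.

Put $X_{mi}=\delta\kappa$ for each selected $m=(i,j,t_{ij})$, and set the other entries $X_{ml}$ to zero. Define the rows $e$ by (13). Every row so far is supported on $C$ and has norm at most $\delta\kappa$, so their total squared norm is at most $1/2$. The spare rows can thus be chosen to give $X^{\mathsf H}X=\Pi/2$. With $B=XU$ and $\hat U=U$, all imposed equations hold, and Lemma 5 applies.

*Soundness.* By (13) and $B\approx XU$, we have $\delta\approx B_{eo}\approx\sum_m a_{em}B_{mo}$. This is (10) up to $\approx$.

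Fix a group $(i,j)$, and write $x_t=X_{(i,j,t),i}$. By (12),
$$\delta y_{(i,j,t)}\approx x_tU_{io},\qquad x_t\big(U_{ij}-\tfrac tNU_{io}\big)\approx0 .$$
Let $t$ maximize $|x_t|$. For $t'\ne t$,
$$\tfrac1N|x_{t'}U_{io}|\le|x_t|\,\big|U_{ij}-\tfrac tNU_{io}\big|+|x_{t'}|\,\big|U_{ij}-\tfrac{t'}NU_{io}\big|\approx0 .$$
Hence $y_{(i,j,t')}\approx0$, as required.

### D. The Case $r>s$

Label $b+1$ elements of $R$ as $0,1,\dots,b$. Choose $o\in C$ and a set $J\subseteq C\setminus\{o\}$ of size $b'$. The groups are the pairs $(i,j)$ with $1\le i\le b$ and $j\in J$. Since $b+b'+2\le r$, we can also choose distinct $l_0,\dots,l_b\in R\setminus(J\cup\{o\})$.

For $0\le i\le b$, impose
$$\hat U_{il}=0\ \ \big(l\notin J\cup\{o,l_0,\dots,l_i\}\big),\qquad \hat U_{io}=\delta\hat U_{il_i},\qquad \hat U_{0j}=0\ \ (j\in J).\tag{14}$$
For each $m=(i,j,t)$ and each $e$, impose
$$B_{ml}=0\ \ (l\ne o,j),\qquad B_{mj}=-tB_{mo},\qquad X_{mi}=0,\tag{15}$$
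$$\sum_m a_{em}A_{0m}=\delta\hat U_{0o}.\tag{16}$$

*Completeness.* Start with the vector $\delta e_o+e_{l_0}$ for row 0, and with
$$\delta e_o+\delta\sum_{j\in J}e_j/t_{ij}+e_{l_i}$$
for row $i\ge1$. In order, add to row $i$ a combination of $e_{l_0},\dots,e_{l_{i-1}}$ that makes it orthogonal to the earlier rows. This is a triangular system with nonzero diagonal. Normalize the rows, complete them to a unitary matrix on $R$, and extend it by the identity. Then $\hat U=U$ satisfies (14).

Let row $m$ of $B$ be $\delta(e_o-te_j)^\top$ if $m=(i,j,t)$ is selected. Set all other rows to zero, except the spare ones. The total squared norm so far is at most $2M^2\delta^2\le1/2$, so the spare rows can be chosen to give $B^{\mathsf H}B=\Pi/2$. With $X=BU^{\mathsf H}$, equations (15) and (16) hold, and Lemma 5 applies.

*Soundness.* Row 0 of $U$ has unit norm, so (14) gives $|U_{0o}|\ge\delta/2$. By (14) and (15), $A_{0m}\approx\overline{B_{mo}}\,U_{0o}$. Thus (16) yields (10) up to $\approx$. In particular, each group contains an index $t_{ij}$ with $|y_{(i,j,t_{ij})}|\ge1/(2N)$.

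Equation (15) gives
$$\overline{y_{(i,j,t)}}\,(U_{io}-tU_{ij})\approx0.\tag{17}$$
Hence $U_{ij}\approx U_{io}/t_{ij}$. Together with (14), this bounds by $2\delta$ every entry of row $i$ outside the columns $l_0,\dots,l_i$, for $0\le i\le b$.

Replace these entries by zero. This changes the orthonormal rows $0,\dots,b$ by at most $2\delta\kappa\le1/2$ in total norm, and leaves a triangular matrix on the columns $l_0,\dots,l_b$. Its smallest singular value is at least $1/2$. Its eigenvalues therefore satisfy $|U_{il_i}|\ge1/2$, and (14) gives $|U_{io}|\ge\delta/3$.

For $t\ne t_{ij}$, we have $|1-t/t_{ij}|\ge1/N$, and so $|U_{io}-tU_{ij}|\ge\delta/(4N)$. By (17), $y_{(i,j,t)}\approx0$.

### E. Proof of Theorem 2

The constructed $V_m$ are real and positive definite, with $O(\log M)$-bit entries. The minimum equals $\ell_\star$ for a satisfiable formula and exceeds $\ell_\star+\tau^2$ otherwise. A solution with $\varepsilon=\tau^2/3$ therefore decides satisfiability.

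Building the instance and evaluating the solution take time $O(M^{c_2})$ for an absolute constant $c_2$. Here we may round the solution to $O(\log M)$ bits per entry, after rejecting it if its norm or the norm of its inverse exceeds a fixed power of $M$. Indeed, $\ell(T)\le\ell_\star+1$ bounds $\|T\|$ as above. It also bounds the slack $2\sum_i(\sigma_i-1-\log\sigma_i)$ in the proof of Lemma 5 by 1. The singular values $\sigma_i$ of $G$ are then bounded below, and (3) gives $\|T^{-1}\|\le M^{O(1)}$.

Take $\gamma=\gamma_0/64$ and $\chi_0\ge\max(144,c_2/\gamma)$. By (11), an $O(M^{\gamma\chi})$ algorithm would solve 1-in-3-SAT in time $2^{\gamma_0\nu/2}\operatorname{poly}(\nu)$. This contradicts ETH. ∎

## VI. Three Rows or Three Columns

If $S$ or $R$ is empty, then $\det T=\det P$, and $A$ or $B$ is eliminated by least squares [6], [8]. What remains is the unconstrained minimization of (1) in dimension $\kappa$. In dimension three, this needs no algebraic elimination. For $\theta\in\mathbb R^M$, define
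$$\psi(\theta)=M-\sum_m\theta_m+\max\big\{\log\det D:\ 0\prec D\preceq e^{\theta_m}V_m\ \text{for all }m\big\}.$$
Evaluating $\psi$ is a convex problem. Adding the same constant to all $\theta_m$ leaves $\psi$ unchanged, so for $M=3$ it is a function of two variables.

**Theorem 3.** *The function $\psi$ is concave and attains its maximum. For $M=3$ and all positive definite $V_1,V_2,V_3$,*
$$\min_{T\in\mathbb C^{3\times3}}\ell(T)=\max_\theta\psi(\theta).$$
*For $M=4$, the corresponding equality can fail.*

*Proof.* We treat the claims in turn.

1) *Concavity and attainment.* Rescaling $D$ shows that $\psi$ is Lipschitz. The matrix geometric mean $D\#D'$ is monotone in both arguments and has determinant $\sqrt{\det D\det D'}$ [21, Ch. 4]. If $D,D'$ are feasible for $\theta,\theta'$, then $D\#D'$ is feasible for their midpoint. Hence $\psi$ is concave.

Choose $\omega\ge0$ with $V_l\preceq e^\omega V_m$ for all $l,m$, and normalize $\min_m\theta_m=0$. Lowering any $\theta_m>\omega$ to $\omega$ preserves the feasible set and increases $\psi$. The maximum is thus attained in $[0,\omega]^M$.

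2) *Weak duality.* Let $D$ be feasible. Put $\rho_m=e^{\theta_m}$ and $G=\operatorname{diag}(\rho)^{-1/2}TDT^{\mathsf H}\operatorname{diag}(\rho)^{-1/2}$. Then
$$\ell(T)\ge\operatorname{tr}G-\log\det G+\log\det D-\sum_m\theta_m\ge M+\log\det D-\sum_m\theta_m.\tag{18}$$
Equality holds throughout exactly when $G=I$ and $T_m^{\mathsf H}\in\mathcal N_m:=\ker(\rho_mV_m-D)$ for all $m$.

3) *Equality for $M=3$.* Take a jointly optimal pair $(\rho,D)$. The constraints are linear in this pair and strictly feasible. Hence there are multipliers $X_m\succeq0$ with
$$\sum_mX_m=D^{-1},\qquad \rho_m\operatorname{tr}(X_mV_m)=1,\qquad(\rho_mV_m-D)X_m=0 .$$
The matrices $Y_m=D^{1/2}X_mD^{1/2}$ are positive semi-definite, have unit trace, sum to $I$, and have range in $D^{1/2}\mathcal N_m$. Choose an extreme point of the compact convex set of all such triples.

As in [16, Lemma 3], all three matrices then have rank one. To see this, note that if $Y_m=vv^{\mathsf H}$, the other matrices annihilate $v$. So if $j$ matrices have rank at least two, they are supported on a common space of dimension $j$. Hermitian perturbations supported on their ranges have at least $4j$ real parameters. Preserving the sum and the traces takes at most $j^2+j-1$ linear conditions. For $j=1,2,3$, we have $4j>j^2+j-1$, which contradicts extremality.

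Thus $Y_m=v_mv_m^{\mathsf H}$ for an orthonormal basis $v_1,v_2,v_3$. The rows $T_m=\sqrt{\rho_m}\,v_m^{\mathsf H}D^{-1/2}$ give equality in (18), and so form a global minimizer.

4) *Failure for $M=4$.* We use a direct sum, similar to one in [16]. Let $\{x,x'\}$ and $\{y,y'\}$ be orthonormal bases of $\mathbb R^2$ at $45^\circ$. Put $(\alpha_m)=(x,x',y,y')$ and $(\beta_m)=(x,y,x',y')$. Let $\Pi_m$ project onto the span of $(\alpha_m,0)$ and $(0,\beta_m)$, and set $V_m=2I-\Pi_m$.

The matrices $Y_m=\Pi_m/2$ have unit trace and sum to $I$. For feasible $D$, Jensen's inequality gives
$$\log\det D=\sum_m\operatorname{tr}(Y_m\log D)\le\sum_m\log\operatorname{tr}(Y_mD)\le\sum_m\theta_m .$$
Hence $\max\psi=4$, attained at $\theta=0$ and $D=I$. Equality in (18) would require orthonormal vectors $v_m$ in the ranges of the $\Pi_m$. Orthogonality of $v_1$ and $v_2$ forces one of them to be a multiple of the corresponding $(\alpha_m,0)$. The same holds for $v_3$ and $v_4$. The two vectors so obtained are not orthogonal. Since the minimum of $\ell$ is attained, it exceeds 4. ∎

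## VII. Conclusion

We extended the global minimization behind IPA from one row and one column to any fixed sets of rows and columns. The exponent of $M$ in the running time is $O(1+|R\cap S|\,|R\cup S|)$. Under ETH, this order is optimal whenever $|R\cap S|\ge2$. We do not claim a matching lower bound when $|R\cap S|=1$.

Theorem 1 is a worst-case result, and its factor $f(\kappa)$ comes from quantifier elimination and is large. Theorem 3 needs only convex optimization in small dimension. We have not evaluated either method on separation tasks.

## Appendix A: Control of the Kernel

*Proof of Lemma 2.* We may assume $n>k$. Consider the pairs $\big((a:b),(x_0:\dots:x_k)\big)$ in the product of complex projective spaces $\mathbb P^1\times\mathbb P^k$ for which
$$\operatorname{rank}\sum_{j=0}^kx_j(aH_j+b\Delta_j)<n-k .$$
They form a projective variety, so their projection to $\mathbb P^1$ is Zariski closed. At $(a:b)=(0:1)$, the matrix is diagonal with entries $\sum_jx_ji^j$, for $i=1,\dots,n$. At most $k$ of these vanish. The projection thus misses a point, and is finite.

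Now consider the variety of $(\eta,\mu)\in\mathbb C^{1+d}$ with $\operatorname{rank}H^\eta(\mu)<n-k$. By the preceding argument, with $x=(1,-\lambda(\mu))$, the coordinate $\eta$ takes finitely many values on it. It is therefore constant on each irreducible component. The defining minors have degree at most $3n$, so (F3) bounds the number of components by $(3n)^{d+1}$. ∎

*Proof of Lemma 3.* Identify $z$ with the polynomial $z(x)=\sum_jz_jx^j$, so that $(\Gamma_\alpha z)_i=z(\alpha^i)$. Choose a basis $z^{(1)},\dots,z^{(e)}$ of the subspace with degrees $d_1<\dots<d_e$. By the rearrangement inequality, only the identity permutation contributes to the power $\sum_iid_i$ of $\alpha$ in $\det\big(z^{(l)}(\alpha^i)\big)_{i,l\le e}$. This determinant is thus a nonzero polynomial of degree at most $nk^2$. It cannot vanish at all $nk^2+1$ candidates. ∎

## Appendix B: Stability Near a Minimizer

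*Proof of Lemma 4.* The symbols $E_1,E_2,\dots$ denote bounds of the form $2^{L^{O(1)}}$. Both $h^\eta(y)$ and $p^\eta(y)=p(\xi,Q^\eta(z))$ are polynomials of degree at most $6\kappa$ in $(\eta,y)$. The absolute values of their coefficients sum to at most $E_1$. The eigenvalues of $V_m$ are at least $\det V_m/(\operatorname{tr}V_m)^{M-1}\ge1/E_1$. Therefore, for $\eta\in[0,1]$,
$$F^\eta(y)\ge\|y\|^2/E_1-\log E_1-6\kappa\log(1+\|y\|).$$
The point $y_I$ representing $T=I$ has $z=0$. Hence $p^\eta(y_I)=1$ and $F^\eta(y_I)=\ell(I)$. It follows that minimizers exist and have norm at most $E_2$.

Let $y$ be a minimizer, and put $y(x)=(1-x)y+xy_I$. For $0\le x\le1/E_3$, we have $h^\eta(y(x))\le h^\eta(y)+1$. By minimality, $\varphi(x)=p^\eta(y(x))$ satisfies $0\le\varphi(x)\le3\varphi(0)$ on this interval. The polynomial $\varphi$ has degree at most $4\kappa$, and $\varphi(1)=1$. Lagrange interpolation at $4\kappa+1$ equally spaced points of the interval gives
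$$1\le3(4\kappa+1)(4\kappa E_3)^{4\kappa}\varphi(0).$$
Thus $p^\eta(y)\ge1/E_4$.

The gradients of $h^\eta$ and $p^\eta$ with respect to $(\eta,y)$ are bounded by $E_5$ on the unit ball around this point. Within distance $1/(2E_4E_5)$, the argument of the logarithm therefore stays above $1/(2E_4)$, and the gradient of $F$ is at most $E_5(1+2E_4)$. The lemma follows. ∎
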